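# The Price of Separation in Partially Nested Estimation and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much is lost when a weighted estimation problem over a graph is solved by $N$ separate Kalman filters, as though the weight were the identity. We consider stable linear systems, with arbitrary local dimensions and noise matrices, whose measurement spectrum lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$, where $0<\varepsilon<1$. Suppose the weight has canonical correlation at most $r\in(0,1)$ between each ball of the graph and its complement. We show that the worst cost ratio over all such graphs, systems and weights is exactly $((1-\varepsilon c)/(c-\varepsilon))^2$, with $c=\sqrt{1-r^2}$, if $r^2+\varepsilon^2<1$. Otherwise it is infinite. We then suppose that only the diagonal blocks of the weight are known. On chains and directed cycles ($d=1$), and on $d$-dimensional lattices with diagonal links, the worst ratio to the minimax cost is $N^{\theta}$ up to logarithmic factors, where $\theta=\frac2\pi\arcsin(\varepsilon^{1/d})$. Truncating the centralized filter loses only a polylogarithmic factor. By duality, the same results give the cost of ignoring disturbance correlation in distributed state feedback.

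**Keywords:** Distributed Estimation and Control, Team Decision Theory, Correlated Disturbances.

## I. Introduction

### A. Background

Linear decisions are optimal in static linear quadratic Gaussian teams [1], and in dynamic teams with partially nested information [2]. Gattami and Mitter [3] studied such problems over graphs in which information crosses one edge per time step. They showed that unweighted estimation splits into one Kalman filter per node. A weight $W$ on the estimation error couples the nodes, and they treated this case with the team filter of Barta and Sandell (see [4]). In the dual control problem, $W$ is the covariance of the disturbances.

The explicit controllers in [5]–[7] also rely on independent disturbances, and [7] points out that its method fails without this assumption. Correlation can increase the order of the optimal controller [8]. Coupled solutions for delayed information sharing are given in [9] for control and in [10] for estimation. In [10], team estimates are shown to differ from local conditional means.

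These works construct optimal solutions, but do not determine how far from optimal the separate solution can be. The general bound that we know of is the Kantorovich bound from least squares theory [11]: the cost ratio is at most $(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the condition number of $W$. It uses neither the graph nor the system, and it diverges with $N$ under long-range correlation.

### B. Contribution

We describe the loss by two numbers. The first, $\varepsilon$, measures how far the measurements are from white noise. The second, $r$, measures the correlation that $W$ creates between nodes that have received a measurement and nodes that have not. For stable systems we prove the following.

1. If $r^2+\varepsilon^2<1$, the loss has an explicit bound that is independent of the graph and of the condition number of $W$ (Theorem 1).
2. Both the bound and the threshold are sharp, already on chains. For fractional Gaussian noise weights, we also find the exact growth exponent beyond the threshold (Theorem 2).
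3. If the off-diagonal blocks of $W$ are unknown, the worst loss on chains, directed cycles and lattices with diagonal links is polynomial in $N$ for every $\varepsilon\in(0,1)$. We find its exponent, and show that a truncated centralized filter avoids polynomial growth (Theorem 3).

The lower bounds are worst-case statements. They use noise shared across the network and local state dimensions that grow with $N$.

Several of our tools are classical. Lemma 1 is the generalized Wielandt inequality [12]. The number $r$ is a graph version of the Helson–Szegő correlation between past and future [13]. Our examples use the Hilbert matrix, as do the logarithmic lower bounds for triangular truncation [14]. For $d=1$, the number $1-\theta$ also occurs as a sharp Hölder exponent for planar elliptic equations [15].

### C. Notation

For $W\succeq0$ we put $\|a\|_W^2=a^TWa$. The vector of ones is $\mathbf 1$, the imaginary unit is $\mathrm i$, and the forward shift is $\mathbf q$. We write $a\lesssim b$ if $a$ is at most a constant times $b$ for all large $N$, where the constant depends only on the fixed parameters $\varepsilon,\alpha,d$. The notation $a\asymp b$ means that such bounds hold in both directions.

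## II. Estimation over Graphs

### A. The Weighted Problem

Take a directed graph with $N$ nodes, a loop at every node, and adjacency matrix $\mathcal A$. The *ball*
$$\mathcal R_j(s)=\{i:[\mathcal A^s]_{ij}\ne0\}$$
consists of the nodes reached from $j$ in at most $s$ steps. Consider, in steady state,
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),\tag{1}$$
where $w$ is standard Gaussian white noise, and $x$ and $y$ are partitioned among the nodes. The matrix $A$ is stable, $A_{ij}=0$ whenever $\mathcal A_{ij}=0$, and $C$ is block diagonal. The matrices $B$ and $D$ are arbitrary, and a node may have no sensor.

An estimator is a square-summable sequence $L=[\,l(0)\ \ l(1)\ \cdots]$, giving the estimate
$$\check x(t)=\sum_{s\ge0}l(s)y(t-1-s).$$
It is *admissible* if $l_{ij}(s)=0$ for $i\notin\mathcal R_j(s)$. Its cost is
$$J(L,W)=\mathbf E\|x(t)-\check x(t)\|_W^2 .$$

We use three estimators, none of which depends on $W$.

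- The *separated* estimator $L^{\rm sep}$ estimates each $x_i$ by its conditional mean given the measurements available at node $i$. These are the $N$ Kalman filters of [3], which are optimal for $W=I$.
- The *centralized* estimator $L^{\rm cen}$ is the conditional mean given all past measurements. In general it is not admissible.
- The *truncated* estimator $L^{\rm tr}$ is $L^{\rm cen}$ with its forbidden coefficients set to zero.

The assumption in the next definition makes all three square summable.

### B. Two Measures of Coupling

**Definition 1.** System (1) has *coupling at most* $\varepsilon\in[0,1)$ if, after $y$ is scaled by a constant, its spectral density lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$ at all frequencies.

For example, suppose the measurement noise has identity covariance and is independent of the process noise. If $\|C(\mathbf qI-A)^{-1}B\|_\infty\le g$, we may take $\varepsilon=g^2/(2+g^2)$.

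**Definition 2.** A weight $W\succeq0$ has *cut correlation at most* $r$ if
$$|a^TWb|\le r\|a\|_W\|b\|_W\tag{2}$$
whenever $a$ is supported on the states in a ball and $b$ on the states outside it.

Throughout, $c=\sqrt{1-r^2}$. By the discriminant test, (2) says that $\|a+tb\|_W^2\ge c^2\|a\|_W^2$ for all real $t$. So Definition 2 is equivalent to
$$c^2PWP\preceq W\quad\text{for the coordinate projection $P$ of every ball.}\tag{3}$$

### C. Lines and Lattices

A *line* is any of the following graphs: the chain $1\to2\to\cdots\to N$, the cycle obtained by adding $N\to1$, or the chain with arrows in both directions. Every ball of a line is an interval or the complement of an interval. All sets $\{1,\dots,a\}$ and $\{a,\dots,N\}$ are balls. For lines we put $d=1$ and $m=N$.

The *lattice* of dimension $d$ has nodes $\{1,\dots,m\}^d$, so $N=m^d$. Two nodes are linked in both directions when each coordinate differs by at most one. Its balls are products of intervals.

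## III. A Bound for Arbitrary Graphs

**Lemma 1.** Let $S$ be a self-adjoint operator on a real Hilbert space, and suppose that a positive multiple of $S$ has spectrum in $[1-\varepsilon,1+\varepsilon]$. If $\langle a,b\rangle\ge c\|a\|\|b\|$ with $\varepsilon<c\le1$, then
$$\langle a,Sb\rangle\ge\frac{c-\varepsilon}{1-\varepsilon c}\,\|a\|_S\|b\|_S .$$

*Proof.* We may take $\|a\|=\|b\|=1$. Put $p=\|a+b\|_S^2$ and $q=\|a-b\|_S^2$. Then
$$\frac qp\le\tau:=\frac{(1+\varepsilon)(1-c)}{(1-\varepsilon)(1+c)}<1 .$$
Hence $4\langle a,Sb\rangle=p-q\ge\frac{1-\tau}{1+\tau}(p+q)$. Finally, $p+q\ge4\|a\|_S\|b\|_S$ and $\frac{1-\tau}{1+\tau}=\frac{c-\varepsilon}{1-\varepsilon c}$. ∎

**Theorem 1.** On any graph, let the stable system (1) have coupling at most $\varepsilon$, and let $W\succeq0$ have cut correlation at most $r<1$. Let $L$ be admissible.

(a) If $r^2+\varepsilon^2<1$, then
$$J(L^{\rm sep},W)\le\Lambda(r,\varepsilon)\,J(L,W),\qquad \Lambda(r,\varepsilon):=\Big(\frac{1-\varepsilon c}{c-\varepsilon}\Big)^2 .$$

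(b) With no restriction on $r^2+\varepsilon^2$,
$$J(L^{\rm tr},W)\le\frac{1+\varepsilon}{(1-\varepsilon)c^2}\,J(L,W).$$

*Proof.* Adding $\delta I$ to $W$ preserves (3), so by continuity we may assume $W\succ0$.

Let $Y=(y(t-1),y(t-2),\dots)$ have covariance operator $T$. After scaling, the spectrum of $T$ lies in $[1-\varepsilon,1+\varepsilon]$. Give the space of estimators the inner product $\langle M,Z\rangle=\mathbf{Tr}(M^TWZ)$. Right multiplication by $T$ is self-adjoint on this space, with the same spectral bounds. Write $\|M\|_T^2=\langle M,MT\rangle$. The centralized error is uncorrelated with $Y$, so
$$J(L,W)=J(L^{\rm cen},W)+\|L^{\rm cen}-L\|_T^2 .\tag{4}$$
It therefore suffices to compare the last terms.

Let $\mathcal S$ be the space of admissible estimators, and $\mathcal S'$ the space with the complementary zero pattern. Each column of $M\in\mathcal S$ is supported in a ball, and the same column of $Z\in\mathcal S'$ is supported outside that ball. Summing (2) over the columns and using the Cauchy–Schwarz inequality gives
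$$|\langle M,Z\rangle|\le r\|M\|\|Z\|,\qquad M\in\mathcal S,\ Z\in\mathcal S'.\tag{5}$$

(a) The error of each Kalman filter is uncorrelated with the measurements that it uses. Thus
$$Z:=(L^{\rm cen}-L^{\rm sep})T=\mathbf E\{(x-L^{\rm sep}Y)Y^T\}\in\mathcal S' .$$
If $Z=0$, there is nothing to prove. Otherwise put $M=L-L^{\rm sep}\in\mathcal S$, and let $Z_1$ be the component of $Z$ orthogonal to $M$. By (5), $Z_1\neq0$ and $\langle Z,Z_1\rangle\ge c\|Z\|\|Z_1\|$.

We have $L^{\rm cen}-L=ZT^{-1}-M$ and $c>\varepsilon$. Lemma 1, applied to $T^{-1}$, gives
$$\begin{aligned}\|L^{\rm cen}-L\|_T\,\|Z_1\|_{T^{-1}}&\ge\langle L^{\rm cen}-L,Z_1\rangle=\langle ZT^{-1},Z_1\rangle\\&\ge\frac{c-\varepsilon}{1-\varepsilon c}\,\|Z\|_{T^{-1}}\|Z_1\|_{T^{-1}} .\end{aligned}$$
Since $\|Z\|_{T^{-1}}=\|L^{\rm cen}-L^{\rm sep}\|_T$, the claim follows from (4).

(b) Here $L^{\rm cen}-L^{\rm tr}\in\mathcal S'$ and $L^{\rm tr}-L\in\mathcal S$. So (5) gives $c\|L^{\rm cen}-L^{\rm tr}\|\le\|L^{\rm cen}-L\|$. Now use the spectral bounds on $T$ and (4). ∎

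## IV. Test Weights and Test Systems

### A. Fractional Weights

For $0<\alpha\le\frac12$, define the $m\times m$ matrix
$$[W_\alpha]_{ij}=\alpha(1+2\alpha)\int_{i-1}^i\int_{j-1}^j|u-v|^{2\alpha-1}\,dv\,du .$$
This is the covariance of fractional Gaussian noise with Hurst index $\frac12+\alpha$. It has unit diagonal, and $W_{1/2}=\mathbf 1\mathbf 1^T$.

**Proposition 1.**

(a) If $\alpha<\frac12$ and $P$ projects on an interval or its complement, then $\cos^2(\pi\alpha)PW_\alpha P\preceq W_\alpha$.

(b) If $0<\beta<\alpha\le\frac12$, then $W_\alpha\preceq\beta^{-1}m^{2(\alpha-\beta)}W_\beta$.

(c) For $\alpha<\frac12$, the matrix $W_\alpha$ is Toeplitz, with a symbol $w_\alpha(\omega)\asymp|\omega|^{-2\alpha}$ on $[-\pi,\pi]$. The constants are uniform for $\alpha$ in compact subsets of $(0,\frac12)$.

*Proof.* See the Appendix. ∎

### B. Static Problems as Dynamic Problems

A *static problem* consists of a centered Gaussian vector $\eta$, a ball for each component of $\eta$, and a target $\xi=X\eta\in\mathbb R^N$. The covariance $T_0$ of $\eta$ has spectrum in $[1-\varepsilon,1+\varepsilon]$. Node $i$ sees the components whose balls contain $i$. We let $\hat\xi_i$ be the conditional mean of $\xi_i$ given these components.

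**Proposition 2.** For each static problem there is a family of stable systems (1), indexed by $\delta>0$, with coupling at most $\varepsilon$ and the same state dimension $\nu$ at all nodes, such that:

(a) the first state coordinates of the nodes, together with their separated estimates, are distributed as $(\xi,\hat\xi)$;

(b) all other state coordinates tend to zero in mean square as $\delta\to0$.

*Proof.* Let component $a$ have the ball $\mathcal R_{j_a}(s_a)$, and choose $h>\max_a s_a$. Put $\eta(t)=T_0^{1/2}w(t)$ and $\xi(t)=X\eta(t)$. Give node $j_a$ a sensor whose output at time $t$ is $\eta_a(t-h+s_a)$. Let the first state of node $i$ be $\xi_i(t-1-h)$.

These signals are produced by local shift registers driven by $w$. Thus $A$ is block diagonal and nilpotent, and $C$ is block diagonal. The spectral density of $y$ is unitarily similar to $T_0$.

At time $t$, node $i$ knows $\eta_a(t-1-h)$ exactly when $i\in\mathcal R_{j_a}(s_a)$. The vectors $\eta(\tau)$ at other times are independent of $\eta(t-1-h)$, which proves (a). For (b), multiply all other state coordinates by $\delta$, and pad with zero states to a common dimension. ∎

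The zero estimator is admissible. Letting $\delta\to0$, we see that for $W=W_0\otimes I_\nu$ with $W_0\succ0$,
$$\sup_{\text{systems}}\ \frac{J(L^{\rm sep},W)}{\inf_LJ(L,W)}\ \ge\ \frac{\mathbf E\|\xi-\hat\xi\|^2_{W_0}}{\mathbf E\|\xi\|_{W_0}^2}.\tag{6}$$
Here and below, infima are over admissible estimators, and $0/0$ is read as $1$.

### C. Two Opposite Families of Sensors

On a line, let $Q$ be the set of all nodes and $\ell=N$. On a lattice, let $\ell=\lfloor m/3\rfloor$ and $Q=\{\ell+1,\dots,2\ell\}^d$. Order $Q$ coordinatewise. For $a\in Q$, the sets $\{i\in Q:i\ge a\}$ and $\{i\in Q:i\le a\}$ are intersections of $Q$ with balls. On the lattice, these balls have radius $\ell$ and centers $a\pm\ell\mathbf 1$. We relabel $Q$ as $\{1,\dots,\ell\}^d$ and set all targets outside $Q$ to zero.

Let $v(k)=1/(\pi(k+\frac12))$. The Fourier series of a square wave gives
$$\hat v(\omega):=\sum_{k\in\mathbb Z}v(k)e^{\mathrm ik\omega}=\mathrm i\,\mathrm{sgn}(\omega)\,e^{-\mathrm i\omega/2},\qquad 0<|\omega|<\pi .$$
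Since $|\hat v|=1$, the matrix $V_{ab}=\prod_{k=1}^dv(b_k-a_k)$, with $a,b\in Q$, has norm at most one. Let $\eta=(\eta^+,\eta^-)$ have covariance
$$T_0=I-\varepsilon U,\qquad U=\begin{bmatrix}0&V\\V^T&0\end{bmatrix}.\tag{7}$$
Node $i\in Q$ sees $\eta_a^+$ for $a\le i$, and $\eta_b^-$ for $b\ge i$.

With these sensors, the local conditional means can be far more correlated than the targets that they estimate.

**Proposition 3.** Let $0<\varepsilon<1$, and define $\gamma\in(0,\frac12)$ by $\sin^d(\pi\gamma)=\varepsilon$. For the sensors (7), let $\xi$ be the first block of $T_0^{-1}\eta$. Then $\mathbf E\,\xi\xi^T\preceq(1-\varepsilon)^{-1}I$, while
$$\mathbf E\big(\mathbf 1^T(\xi-\hat\xi)\big)^2\gtrsim N^{1+2\gamma}(\log N)^{2-2d}.$$

*Proof.* The covariance of $\xi$ is a principal block of $T_0^{-1}$, which gives the first claim.

Let $E_i$ project on the components seen by node $i$. We have $\mathbf E\,\xi_i\eta^T=e_i^T$, where $e_i$ is the unit vector for the component $\eta_i^+$. Node $i$ sees this component. Hence $\hat\xi=M\eta$, where $M$ has rows
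$$M_i=e_i^T\sum_{k\ge0}\varepsilon^k(E_iUE_i)^k .$$
In the indices $i-a\ge0$ and $b-i\ge0$, the off-diagonal block of $E_iUE_i$ is a tensor product of $d$ rectangular sections of the Hilbert matrix $[v(j+k)]_{j,k\ge0}$. In particular, all entries of $M$ are nonnegative.

Let $H$ be the leading section of the Hilbert matrix of size $n=\lfloor\ell/3\rfloor$. Let $h_k$ be the sum of the first row of $H^k$. For at least $(\ell/3)^d$ nodes $i$, all $d$ rectangular sections contain $H$. For these nodes,
$$M_i\mathbf 1\ge\sum_{k\ge0}\varepsilon^kh_k^d=\sum_{k\ge0}\big(\sin^k(\pi\gamma)\,h_k\big)^d .\tag{8}$$

We estimate this sum by a random walk. Comparing the index $j$ with the interval $[j+1,j+2)$ gives
$$h_k\ge\int_{[1,n]^k}\prod_{s=1}^k\frac{du_s}{\pi(u_{s-1}+u_s)},\qquad u_0=1 .$$
Euler's integral $\int_0^\infty u^{\gamma-1}(1+u)^{-1}du=\pi/\sin\pi\gamma$ shows that
$$p(t)=\frac{\sin\pi\gamma}{\pi}\,\frac{e^{-\gamma t}}{1+e^{-t}}$$
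is a probability density on $\mathbb R$. Differentiating the integral in $\gamma$ shows that its mean is $\pi\cot\pi\gamma>0$. Let $S_k$ be a random walk from $0$ with this step density. The substitution $u_s=e^{S_s}$ yields
$$\sin^k(\pi\gamma)\,h_k\ge\mathbf E\big\{e^{\gamma S_k};\ S_1,\dots,S_k\in[0,\log n]\big\}.\tag{9}$$

A random walk with positive mean stays nonnegative forever with some probability $p_0>0$ [16, Ch. XII]. Choose $b>0$ with $2e^{-\gamma b}\le p_0/4$. For $\log n>b$, let $\tau$ be the first time at which $S_k\ge\log n-b$.

For every $t\ge0$, a step $\Delta$ satisfies $\Pr(\Delta>t+b\mid\Delta\ge t)\le2e^{-\gamma b}$. Conditioning on $\tau$ and $S_{\tau-1}$ therefore gives $\Pr(S_\tau>\log n)\le p_0/4$. Put $K=\lceil2\log n/(\pi\cot\pi\gamma)\rceil$. By the law of large numbers, $\Pr(\tau>K)\le p_0/4$ for large $n$.

So, with probability at least $p_0/2$, we have $\tau\le K$ and $S_1,\dots,S_\tau\in[0,\log n]$. Summing (9) and keeping only the term $k=\tau$ gives
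$$\sum_{k=1}^K\sin^k(\pi\gamma)\,h_k\ge\tfrac12p_0e^{-\gamma b}n^\gamma .$$
By Hölder's inequality, the right side of (8) is $\gtrsim K^{1-d}n^{\gamma d}\asymp N^\gamma(\log N)^{1-d}$. Since $M$ is nonnegative and has $2\ell^d$ columns,
$$\mathbf E(\mathbf 1^T\hat\xi)^2\ge(1-\varepsilon)\frac{(\mathbf 1^TM\mathbf 1)^2}{2\ell^d}\gtrsim N^{1+2\gamma}(\log N)^{2-2d}.$$
Finally, $\mathbf E(\mathbf 1^T\xi)^2\le N/(1-\varepsilon)$ is of smaller order, and the triangle inequality completes the proof. ∎

## V. The Threshold for a Known Weight

**Theorem 2.** Fix $0<\alpha<\frac12$ and $0\le\gamma<\frac12$, and put $r=\sin\pi\alpha$ and $\varepsilon=\sin\pi\gamma$. On a line, the weight $W=W_\alpha\otimes I_\nu$ has cut correlation at most $r$. Let
$$\rho_N=\sup\frac{J(L^{\rm sep},W)}{\inf_LJ(L,W)},$$
where the supremum is over all $\nu$ and all stable systems (1) with $\nu$ states per node and coupling at most $\varepsilon$.

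(a) If $r^2+\varepsilon^2<1$, then $\lim_{N\to\infty}\rho_N=\Lambda(r,\varepsilon)$.

(b) If $r^2+\varepsilon^2\ge1$, then $\rho_N\to\infty$, and
$$N^\mu\lesssim\rho_N\lesssim N^\mu\log^2N,\qquad \mu=2(\alpha+\gamma)-1 .$$

*Proof.* The claim about cut correlation is Proposition 1(a). Note that $r^2+\varepsilon^2<1$ is equivalent to $\alpha+\gamma<\frac12$.

(a) Theorem 1 gives $\rho_N\le\Lambda$. For the lower bound, use the sensors (7) and the inner product $\langle M,Z\rangle=\mathbf{Tr}(M^TW_\alpha Z)$. Suppose that each row $M_i$ is supported on the components seen by node $i$, and each row $Z_i$ on the remaining components. Put
$$\sigma=\frac{\langle M,Z\rangle}{\|M\|_{T_0}\|Z\|_{T_0^{-1}}}.$$
Normalize both norms in the denominator to one, and take $\xi=(\sigma M-ZT_0^{-1})\eta$. The vector $\xi-\sigma M\eta$ has cross-covariance $-Z$ with $\eta$, so $\hat\xi=\sigma M\eta$. Thus $\mathbf E\|\xi-\hat\xi\|_{W_\alpha}^2=1$ and $\mathbf E\|\xi\|_{W_\alpha}^2=1-\sigma^2$. By (6),
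$$\rho_N\ge(1-\sigma^2)^{-1}.$$
Since $\|U\|\le1$, we have $T_0^{-1}\preceq(I+\varepsilon U)/(1-\varepsilon^2)$. Hence, for any scaling of $M$ and $Z$,
$$\sigma^2\ge\frac{(1-\varepsilon^2)\langle M,Z\rangle^2}{\big(\|M\|^2-\varepsilon\langle M,MU\rangle\big)\big(\|Z\|^2+\varepsilon\langle Z,ZU\rangle\big)} .\tag{10}$$

We now choose $M$ and $Z$. Let $f$ be a nonzero, finitely supported real sequence that vanishes at negative indices, and put $F(\omega)=\sum_jf_je^{\mathrm ij\omega}$. Set
$$M_i=\big((f_{i-a})_a,\ (f_{b-i})_b\big),\qquad Z_i=\big((f_{a-i-1})_a,\ (f_{i-b-1})_b\big)$$
whenever all four supports fit in $\{1,\dots,N\}$. Set the other rows to zero; their number is bounded independently of $N$. On the nonzero rows, the following matrices are Toeplitz.

| Matrix | Symbol |
|---|---|
| $MM^T$ and $ZZ^T$ | $2F\bar F$ |
| $MZ^T$ | $2\,\mathrm{Re}(e^{\mathrm i\omega}F^2)$ |
| $MUM^T$ | $2\,\mathrm{Re}(\hat v\bar F^2)$ |
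| $ZUZ^T$ | $2\,\mathrm{Re}(\hat ve^{2\mathrm i\omega}F^2)$ |

If $G$ is one of these matrices and $g$ is its symbol, then
$$\frac1N\mathbf{Tr}(W_\alpha G)\to\frac1{2\pi}\int_{-\pi}^{\pi} w_\alpha g\,d\omega .$$
This holds because $g$ is bounded and the Fejér means of $w_\alpha$ converge in $L^1$. So (10) bounds $\liminf\rho_N$ from below in terms of these integrals. By uniform approximation, the bound remains valid for
$$F(\omega)=(1-\lambda e^{\mathrm i\omega})^{\alpha-1/2},\qquad \tfrac12<\lambda<1 .$$

For this choice, $w_\alpha|F|^2\asymp|\omega|^{-2\alpha}(|\omega|+1-\lambda)^{2\alpha-1}$, uniformly in $\lambda$. The integral of this function diverges as $\lambda\to1$. For each fixed large $R$, its integral outside the range $R(1-\lambda)\le|\omega|\le1/R$ stays bounded. Inside that range,
$$\frac{F^2}{|F|^2}=r+\mathrm ic\,\mathrm{sgn}(\omega)+O(1/R),\qquad \hat v=\mathrm i\,\mathrm{sgn}(\omega)+O(1/R).$$
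Let $\lambda\to1$ and then $R\to\infty$. The integrals for the last three rows of the table, divided by the integral for the first row, tend to $r$, $c$ and $-c$. The right side of (10) therefore tends to
$$\frac{(1-\varepsilon^2)r^2}{(1-\varepsilon c)^2}=1-\frac1{\Lambda(r,\varepsilon)},$$
which proves (a).

(b) The quantity $\rho_N$ is nondecreasing in $\varepsilon$, and $\Lambda(r,\varepsilon')\to\infty$ as $\varepsilon'\uparrow c$. So (a) implies $\rho_N\to\infty$.

For the lower bound, Proposition 1(b) gives $W_\alpha\succeq\alpha N^{2\alpha-1}\mathbf 1\mathbf 1^T$. The target of Proposition 3 thus satisfies
$$\mathbf E\|\xi-\hat\xi\|_{W_\alpha}^2\gtrsim N^{2\alpha+2\gamma},\qquad \mathbf E\|\xi\|_{W_\alpha}^2\le\frac N{1-\varepsilon}.$$
By (6), $\rho_N\gtrsim N^\mu$.

For the upper bound, take $\beta=\frac12-\gamma-1/\log N$. For large $N$ we have $0<\beta<\alpha$ and $\cos\pi\beta-\varepsilon\asymp1/\log N$. Apply Proposition 1(b), Theorem 1(a) and Proposition 1(c), in this order. Omitting the factor $I_\nu$, every admissible $L$ satisfies
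$$\begin{aligned}J(L^{\rm sep},W_\alpha)&\lesssim N^\mu J(L^{\rm sep},W_\beta)\\&\lesssim N^\mu\log^2N\;J(L,W_\beta)\lesssim N^\mu\log^2N\;J(L,W_\alpha).\qquad∎\end{aligned}$$

**Remark.** For $0<r<1$, Theorems 1 and 2 determine the worst loss over all graphs, systems and weights with given bounds $r$ and $\varepsilon$. It equals $\Lambda(r,\varepsilon)$ if $r^2+\varepsilon^2<1$, and is infinite otherwise. For comparison, the Kantorovich bound for $W_\alpha$ is of order $N^{2\alpha}$ on both sides of the threshold.

## VI. Estimation with an Unknown Weight

Suppose now that only the diagonal blocks of $W$ are known. We take them to be positive definite, so local changes of coordinates make them identity matrices. The worst-case cost is
$$\bar J(L)=\max\{J(L,W):\ W\succeq0,\ W_{ii}=I\text{ for all }i\}.$$

**Theorem 3.** Fix $0<\varepsilon<1$. Consider a line ($d=1$) or a lattice of fixed dimension $d$, and put
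$$\theta=\frac2\pi\arcsin\big(\varepsilon^{1/d}\big).$$
With suprema over all stable systems (1) of coupling at most $\varepsilon$,
$$\frac{N^\theta}{(\log N)^{2d-2}}\ \lesssim\ \sup\frac{\bar J(L^{\rm sep})}{\inf_L\bar J(L)}\ \lesssim\ N^\theta\log^2N,$$
whereas
$$\sup\frac{\bar J(L^{\rm tr})}{\inf_L\bar J(L)}\lesssim(\log N)^{2d}.$$

*Proof.* Put $\gamma=\theta/2$. For the lower bound, realize the static problem of Proposition 3 by Proposition 2. The weight $\mathbf 1\mathbf 1^T\otimes I_\nu$ shows that
$$\bar J(L^{\rm sep})\gtrsim N^{1+\theta}(\log N)^{2-2d}.$$
The set of allowed weights is compact, and each of them has trace $N$ on the first state coordinates. Hence $\limsup_{\delta\to0}\bar J(0)\le N/(1-\varepsilon)$, and the lower bound follows.

For the upper bounds, we dominate every allowed weight by one with controlled cut correlation. For $0<\beta<\frac12$, let
$$\Omega=\big(\beta^{-1}m^{1-2\beta}W_\beta\big)^{\otimes d}.$$
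Its diagonal entries equal $k=\beta^{-d}N^{1-2\beta}$. Tensor products preserve inequalities between positive semidefinite matrices. So Proposition 1 gives $\Omega\succeq\mathbf 1\mathbf 1^T$, and $c^2P\Omega P\preceq\Omega$ for every ball, with $c=\cos^d(\pi\beta)$.

Given an allowed $W$, define $W'$ by the blocks $W'_{ij}=\Omega_{ij}W_{ij}$. By the Schur product theorem, $W'\succeq W$ and $W'$ satisfies (3) with the same $c$. Moreover, $W'/k$ is an allowed weight.

If $c>\varepsilon$, Theorem 1(a) now gives, for every admissible $L$,
$$J(L^{\rm sep},W)\le J(L^{\rm sep},W')\le\frac{J(L,W')}{(c-\varepsilon)^2}\le\frac{k\,\bar J(L)}{(c-\varepsilon)^2}.$$
Choose $\beta=\frac12-\gamma-1/\log N$. Then $k\asymp N^\theta$ and $c-\varepsilon\asymp1/\log N$, which proves the first upper bound.

In the same way, Theorem 1(b) gives $\bar J(L^{\rm tr})\lesssim kc^{-2}\bar J(L)$. Choose $\beta=\frac12-1/\log N$. Then $k\asymp1$ and $c\asymp(\log N)^{-d}$. ∎

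For example, take $\varepsilon=\frac12$, so that the measurement spectrum has condition number at most $3$. Up to logarithms, the worst loss of the separate Kalman filters is $N^{1/3}$ on a chain and $N^{1/2}$ on the two-dimensional lattice.

## VII. State Feedback with Correlated Disturbances

Consider the control problem
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad z(t)=Cx(t)+Du(t),$$
with steady-state cost $\mathbf E\|z(t)\|^2$. Here $A$ is stable and respects the graph, $B$ is block diagonal, and $w$ is white with covariance $W$. We write controllers in the feedforward form
$$u(t)=-\sum_{s\ge0}g(s)w(t-1-s),$$
where $g$ is square summable and $g_{ij}(s)=0$ for $i\notin\mathcal R_j(s)$. The correspondence between this form and structured state feedback is given in [3]. Let $\Pi=C(\mathbf qI-A)^{-1}B+D$.

**Theorem 4.** Say that this plant has coupling at most $\varepsilon$ if a positive multiple of $\Pi^*\Pi$ lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$ on the unit circle. Then Theorems 1–3 hold for the control cost, with balls taken in the reversed graph. The role of $L^{\rm sep}$ is played by the structured controller that is optimal for $W=I$. The role of $L^{\rm tr}$ is played by the truncated centralized feedforward law.

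*Proof.* We use the transposition argument of [3]. With $G=\sum_sg(s)\mathbf q^{-s}$, the cost is
$$\big\|\big(C(\mathbf qI-A)^{-1}-\Pi G\mathbf q^{-1}\big)W^{1/2}\big\|_2^2 .$$
After transposition, this is $J(G^T,W)$ for system (1) with data $(A^T,C^T,B^T,D^T)$ on the reversed graph. The output spectral density of that system is the complex conjugate of $\Pi^*\Pi$. Transposition is thus a cost-preserving bijection between the two classes of problems. Reversal leaves lattices unchanged. It maps each line to itself after the relabeling $i\mapsto N+1-i$, which preserves $W_\alpha$. ∎

In this setting, Theorem 3 describes a designer who knows the disturbance covariance at each node, but none of the correlations between nodes.

## VIII. Conclusion

We determined the worst loss of separate Kalman filters in weighted estimation of stable systems over graphs. By duality, this is also the loss from designing distributed state feedback as if the disturbances were independent. Given bounds $r$ and $\varepsilon$ on the two couplings, the loss is uniformly bounded exactly when $r^2+\varepsilon^2<1$. With unknown correlation on lines and lattices, the worst loss grows as a power of the network size, while a truncated centralized design loses only a polylogarithmic factor. The exact logarithmic factors, and the case of unstable plants, are not settled here.

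## References

[1] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[2] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, vol. 17, 1972.

[3] A. Gattami and S. Mitter, "Optimal control and estimation for partially nested interconnected systems," arXiv:1205.1907, 2012.

[4] S. M. Barta, *On Linear Control of Decentralized Stochastic Systems*, Ph.D. thesis, MIT, 1978.

[5] P. Shah and P. A. Parrilo, "$\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[6] J. Swigart and S. Lall, "Optimal controller synthesis for decentralized systems over graphs via spectral factorization," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[7] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

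[8] L. Lessard, "Optimal control of a fully decentralized quadratic regulator," *Allerton Conference*, 2012.

[9] Y. Wang, J. Xiong and D. W. C. Ho, "Globally optimal state-feedback LQG control for large-scale systems with communication delays and correlated subsystem process noises," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[10] M. Afshari and A. Mahajan, "Multi-agent estimation and filtering for minimizing team mean-squared error," arXiv:1903.12018.

[11] G. S. Watson, "Serial correlation in regression analysis I," *Biometrika*, vol. 42, 1955.

[12] F. L. Bauer and A. S. Householder, "Some inequalities involving the euclidean condition of a matrix," *Numer. Math.*, vol. 2, 1960.

[13] H. Helson and G. Szegő, "A problem in prediction theory," *Ann. Mat. Pura Appl.*, vol. 51, 1960.

[14] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

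[15] L. C. Piccinini and S. Spagnolo, "On the Hölder continuity of solutions of second order elliptic equations in two variables," *Ann. Scuola Norm. Sup. Pisa*, vol. 26, 1972.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

## Appendix

### A. Proof of Proposition 1

The proof uses classical properties of the Riesz kernel. For bounded real functions $f,g$ of compact support, put
$$(f,g)_\alpha=\iint f(u)g(v)|u-v|^{2\alpha-1}\,du\,dv .$$
The matrix $W_\alpha$ is a multiple of the Gram matrix of the indicators of the intervals $(i-1,i)$ in this form. For $\alpha<\frac12$, the Fourier transform of the kernel gives
$$(f,g)_\alpha=k_\alpha\int_{\mathbb R}\hat f\,\overline{\hat g}\,|\omega|^{-2\alpha}d\omega,\tag{11}$$
where $k_\alpha>0$ is continuous in $\alpha$.

(a) By the equivalence of (2) and (3), it suffices to show that
$$|(f,g)_\alpha|\le\sin(\pi\alpha)\,(f,f)_\alpha^{1/2}(g,g)_\alpha^{1/2}\tag{12}$$
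when $f$ is supported in an interval and $g$ outside it.

First let $f$ be supported in $[0,\infty)$ and $g$ in $(-\infty,0]$. Define the fractional integrals
$$F=f*\frac{u_+^{\alpha-1}}{\Gamma(\alpha)},\qquad G=g*\frac{(-u)_+^{\alpha-1}}{\Gamma(\alpha)} .$$
They belong to $L^2$ and are supported in opposite half-lines, so $\int\hat F\overline{\hat G}=0$. Their transforms are
$$\hat F=|\omega|^{-\alpha}e^{-\mathrm i\pi\alpha\,\mathrm{sgn}(\omega)/2}\hat f,\qquad \hat G=|\omega|^{-\alpha}e^{\mathrm i\pi\alpha\,\mathrm{sgn}(\omega)/2}\hat g .$$
Therefore
$$(f,g)_\alpha=k_\alpha\int e^{\mathrm i\pi\alpha\,\mathrm{sgn}(\omega)}\hat F\overline{\hat G}=\mathrm i\,k_\alpha\sin(\pi\alpha)\int\mathrm{sgn}(\omega)\,\hat F\overline{\hat G}.$$
The Cauchy–Schwarz inequality and (11) give (12). By translation and symmetry, (12) holds for every half-line.

Now translate a bounded interval to $(0,b)$. By dominated convergence, we may assume that $f$ and $g$ vanish near $0$. The inversion
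$$f^\sharp(u)=|u|^{-1-2\alpha}f(-1/u)$$
preserves the form $(\cdot,\cdot)_\alpha$, as follows by changing variables and using $|1/u-1/v|=|u-v|/|uv|$. The functions $f^\sharp$ and $g^\sharp$ are bounded, with compact supports on opposite sides of $-1/b$. So the half-line case applies.

(b) Consider the kernel
$$\phi(u)=|u|^{2\beta-1}\big(m^{2(\alpha-\beta)}-|u|^{2(\alpha-\beta)}\big)_+ .$$
Both factors are nonnegative, nonincreasing and convex on $(0,\infty)$, so their product is too. It is integrable and vanishes for $|u|\ge m$. As in Pólya's criterion, it is a nonnegative mixture of the positive definite kernels $(t-|u|)_+$, and hence is positive definite. For $|u|\le m$ it equals $m^{2(\alpha-\beta)}|u|^{2\beta-1}-|u|^{2\alpha-1}$. Consequently,
$$W_\alpha\preceq\frac{\alpha(1+2\alpha)}{\beta(1+2\beta)}\,m^{2(\alpha-\beta)}W_\beta\preceq\beta^{-1}m^{2(\alpha-\beta)}W_\beta .$$

(c) Apply (11) to the indicators of unit intervals, and fold the integral onto $[-\pi,\pi]$. This gives
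$$w_\alpha(\omega)=k'_\alpha\sin^2(\omega/2)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-2-2\alpha},$$
with $k'_\alpha>0$ continuous in $\alpha$. The contribution of $j=0$ is comparable to $|\omega|^{-2\alpha}$, and the remaining terms have a bounded, nonnegative sum. ∎
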